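# On the failure of the Kannan–Lovász–Simonovits inequality for noisy primal-dual gradient flow dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask whether the steady-state covariance of a noisy optimization algorithm controls the variance of its nonlinear outputs and its relaxation time. It does for quadratic problems. By the Kannan–Lovász–Simonovits theorem, it also does for convex gradient flows, up to a universal constant. We prove that no such constant exists for primal-dual gradient flow based on the proximal augmented Lagrangian. For every $K$, we construct a problem for which a 1-Lipschitz function of the primal variable has variance more than $K$ times the largest eigenvalue of the full primal-dual covariance. The corresponding bounds on relaxation time and on quadratic outputs fail as well. The objective is strongly convex with a Lipschitz gradient, the regularizer is quadratic, the constraint matrix has full row rank, and the two noise intensities are equal. The dimension and condition number depend on $K$, and we obtain no rate of growth.**

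***Index Terms*—Convex optimization, Kannan–Lovász–Simonovits inequality, noise amplification, non-reversible diffusions, Poincaré inequality, primal-dual dynamics.**

## I. Introduction

Primal-dual gradient flow based on the proximal augmented Lagrangian [2] solves composite optimization problems in continuous time. Mohammadi and Jovanović [1] studied its response to additive white noise. They used Lyapunov equations for quadratic problems and bounded the mean-square error for general strongly convex ones.

Second moments are the standard measure of stochastic performance [3], and their relation to settling time guides algorithm design [4]. For linear dynamics, the largest eigenvalue of the steady-state covariance bounds both the variance of every 1-Lipschitz output and the time needed to forget the initial state.

For convex gradient flow, the same statement with a universal constant is the conjecture of Kannan, Lovász, and Simonovits (KLS) [5]. It was proved in 2026 by Bizeul, Klartag, and Lehec [6] and by Song and Zhang; see also [7], [8]. Primal-dual flow has the same monotonicity property as convex gradient flow, so one may expect the same conclusion.

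In this paper, we show that this expectation is false. Every normalized linear output of the primal-dual flow can have small variance while a 1-Lipschitz output has arbitrarily larger variance and relaxes slowly. In probabilistic terms, the KLS theorem does not extend to time-homogeneous non-reversible diffusions with monotone drift. It fails even with isotropic noise and a drift that is a convex gradient plus a constant skew-symmetric matrix.

The closest earlier work is that of Cattiaux and Guillin [10], who bound Poincaré constants of non-reversible diffusions by the strong-monotonicity modulus. Holding and Lestas [11] show that noise can make the variance of oscillatory saddle flows diverge. Burger et al. [12] study stationary laws of primal-dual Langevin dynamics. Our question, which compares the Poincaré constant with the covariance, is different.

We use several classical ideas: averaging [13], oscillator heat baths [14], circulation driven by unequal temperatures [15], Fitzpatrick's representation of monotone maps [16], fine folding as in convex integration [17], and cross-sections of stationary flows [18]. Representing a coordinate by a sum over many copies resembles the suspension step in recent proofs of the KLS theorem.

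Section II introduces the dynamics, and Section III reviews the two cases in which covariance suffices. Section IV proves the main result, and Section V concludes. The Appendix constructs the basic component of the examples.

## II. Proximal Augmented Lagrangian

Consider minimizing $f(x)+g(z)$ subject to $Tx=z$, with $f$ and $g$ convex. Let $\mathrm M_{\mu g}$ be the Moreau envelope of $g$, and set

$$\mathcal L_\mu(x;\nu)=f(x)+\mathrm M_{\mu g}(Tx+\mu\nu)-\tfrac\mu2|\nu|^2 .$$

The noisy flow of [1], with equal noise intensities $s$, is

$$dx=-\nabla_x\mathcal L_\mu\,dt+\sqrt s\,dw_1,\qquad d\nu=\nabla_\nu\mathcal L_\mu\,dt+\sqrt s\,dw_2. \tag{1}$$

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Laws converge in quadratic Wasserstein distance, so their covariances converge too. Hessian inequalities hold almost everywhere.

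### A. Stability properties

All finite-dimensional drifts below are Lipschitz. We call $b$ *$m$-monotone* if $\langle b(x)-b(y),x-y\rangle\ge m|x-y|^2$, and *strongly monotone* if this holds for some $m>0$. In that case,

$$d\psi=-b(\psi)\,dt+S\,dw \tag{2}$$

has a unique stationary solution for every constant matrix $S$, and all its moments are finite. For $S=I$, [10, Theorem 1.8] and mollification give

$$\operatorname{Var}\varphi(\psi)\le\tfrac1{2m}\,\mathbb E|\nabla\varphi(\psi)|^2 . \tag{3}$$

They also give $\operatorname{Var}(\varphi(\psi(t))\mid\psi(0))\le t$ for 1-Lipschitz $\varphi$.

*Lemma 1:* Let $b$ be $m$-monotone with $m>0$. Suppose that $dY=(r-b(Y))\,dt+S\,dw$, where $Y$, the residual $r$, and the increments of $w$ are jointly stationary. Then the stationary solution of (2) satisfies $\|\psi-Y\|_p\le\|r\|_p/m$. If $dY$ contains an additional stationary Itô term $\varrho\,d\tilde w$, then $\|\psi-Y\|_2\le C_b(\|r\|_2+\|\varrho\|_2)$.

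*Proof:* Pathwise, $\frac{d}{dt}|\psi-Y|\le-m|\psi-Y|+|r|$. This proves the first claim without any adaptedness assumption. For the second, apply the first to $Y-\chi$, where $d\chi=-\chi\,dt+\varrho\,d\tilde w$. ∎

### B. Noise amplification

Let $\Sigma$ be the steady-state covariance of $\psi=(x,\nu)$. Then $\|\Sigma\|$ is the largest noise amplification of a unit linear output.

The Poincaré constant $C_P$ is the least constant with $\operatorname{Var}\varphi\le C_P\,\mathbb E|\nabla\varphi|^2$ for all $\varphi$. The relaxation time $t_{\rm rel}$ is the least $t$ such that, in steady state,

$$\operatorname{Var}\mathbb E[\varphi(\psi(t))\mid\psi(0)]\le\tfrac12\operatorname{Var}\varphi$$

for every square-integrable $\varphi$. The conditional variance bound above and the usual decay of variance give

$$\frac{\operatorname{Var}\varphi}{2s}\le t_{\rm rel}\le\frac{C_P\ln2}{s}\qquad\text{for every 1-Lipschitz }\varphi. \tag{4}$$

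## III. Quadratic problems and gradient flows

If (1) is linear and stable, its stationary law is Gaussian and $C_P=\|\Sigma\|$.

For noisy gradient flow on a coercive convex function, the stationary law is log-concave. The KLS theorem [6] states that every log-concave law satisfies

$$C_P\le C\,\|\Sigma\| \tag{5}$$

with a universal constant $C$. For quadratic forms of a centered log-concave vector, the constant $2$ suffices [9].

In both cases, (4) shows that $t_{\rm rel}$ is comparable to $\|\Sigma\|/s$, regardless of dimension or conditioning. These facts provide the benchmark and are not used in our proofs.

## IV. Beyond quadratic problems

### A. Main result

*Theorem 1:* Fix $\mu,s,K>0$. There exist dimensions $n,k$, a strongly convex $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient, a function $g(z)=c|z|^2$ with $c>0$, and a full-row-rank $T\in\mathbb R^{k\times n}$ such that the steady state of (1) satisfies:

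- (a) $\operatorname{Var}\varphi(x)>K\|\Sigma\|$ for some bounded 1-Lipschitz $\varphi$;
- (b) $\operatorname{Var}q(x)>K\|\Sigma\|\,\mathbb E|\nabla q(x)|^2$ for some quadratic form $q$;
- (c) $t_{\rm rel}>K\|\Sigma\|/(2s)$.

We call (2) a *structured flow* if $S=I$ and $b(\psi)=\nabla U(\psi)+\Omega\psi$, with $U$ strongly convex and $\Omega^T=-\Omega$. It has *primal-dual form* if it reads

$$dx=-(\nabla F(x)+C^T\nu)\,dt+dw_1,\qquad d\nu=(Cx-\alpha\nu)\,dt+dw_2, \tag{6}$$

with $\alpha>0$ and $C$ of full row rank.

A coordinate with potential $z^2/(4\tau)$ has variance $\tau$, which we call its temperature. The proof alternates two operations:

1. We replace hot coordinates by sums of an even nonlinear function over many cells. Evenness hides these sums from the covariance. The cells need internal coordinates that are only slightly hotter than the ones they replace.
2. A small rotation lowers the temperature of those internal coordinates by almost one, and exposes a variance of order one.

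Variances exposed in different rounds are uncorrelated, so they do not accumulate in $\|\Sigma\|$.

### B. Fast variables and heat baths

*Lemma 2:* Let $B=(B_1,B_2)$ be strongly monotone in $(x,y)$, with constant noise matrices $S_1,S_2$. Let $\bar b(x)$ be the mean of $B_1(x,y)$ under the stationary law of $dy=-B_2(x,y)\,dt+S_2\,dw_2$. Then $\bar b$ is Lipschitz, and it is $m$-monotone whenever $B-(mx,0)$ is monotone.

Consider the flow in $(x,\hat y)$ with the same noise matrices and drift

$$\big(B_1(x,\sqrt\omega\,\hat y),\ \sqrt\omega\,B_2(x,\sqrt\omega\,\hat y)\big).$$

As $\omega\to\infty$, we have $\mathbb E|\hat y|^2\to0$, and the stationary law of $x$ tends to that of the flow with drift $\bar b$.

We call this operation *making $y$ fast*. It preserves the gradient-plus-skew structure.

*Proof:* Let $y,\tilde y$ be the stationary solutions for frozen $x,\tilde x$, driven by the same noise. They satisfy $|y-\tilde y|\le C|x-\tilde x|$ and $\mathbb E\langle B_2(x,y)-B_2(\tilde x,\tilde y),y-\tilde y\rangle=0$. This proves the claims on $\bar b$.

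The rest follows [13]. Let $X$ be the stationary solution for $\bar b$. Let $Y$ be the stationary solution of $dY=-\omega B_2(X,Y)\,dt+\sqrt\omega S_2\,dw_2$, which is bounded in $L^2$ uniformly in $\omega$. Put $\Delta=\bar b(X)-B_1(X,Y)$.

On an interval of length $h$, freezing $X$ changes $Y$ and $\Delta$ by $O(\sqrt h)$ in $L^2$. After freezing, correlations decay at a rate of order $\omega$. The average of $\Delta$ over the interval is therefore $O(\sqrt h+(\omega h)^{-1/2})$. Taking $h=\omega^{-1/2}$ shows that the stationary solution of $\dot\chi=-\chi+\Delta$ tends to zero in $L^2$.

The pair $(X+\chi,Y)$ solves the equations for $(x,\sqrt\omega\hat y)$ with residuals $O(|\chi|)$ and $O(\omega|\chi|)$. Let $\delta x,\delta y$ be the differences between the two pairs. Stationarity of $|\delta x|^2+|\delta y|^2/\omega$ gives $\|\delta x\|_2+\|\delta y\|_2\le C\|\chi\|_2$. ∎

A *thermostat* of temperature $\theta$ on a coordinate $\psi_1$ adds $-\gamma\psi_1\,dt+\sqrt{2\gamma\theta}\,d\beta$ to its equation, where $\beta$ is an independent Wiener process.

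*Lemma 3:* Add a thermostat to (2), with $b$ strongly monotone, and put $\alpha=1/(2\theta)$. The resulting stationary law is a limit of stationary laws of $\psi$ in flows where the thermostat is replaced by the force $-\sum_ja_jp_j$, with

$$dp_j=(-\alpha p_j-\omega_jq_j+a_j\psi_1)\,dt+dw_j,\qquad dq_j=(-\alpha q_j+\omega_jp_j)\,dt+dw_j' .$$

The sums are finite, $\omega_j\neq0$, and the sequence of parameter choices depends only on $\gamma$ and $\theta$.

*Proof:* The force equals $F-k*\psi_1$, where $k(t)=e^{-\alpha t}\sum_ja_j^2\cos\omega_jt$ for $t\ge0$, and $F$ is stationary Gaussian with covariance $\theta k(|t|)$.

For $\Lambda>\alpha$, the function $e^{-(\Lambda-\alpha)|t|}$ is the characteristic function of a Cauchy law. Discretizing that law lets $k$ approximate $\gamma\Lambda e^{-\Lambda t}$ in $L^1$. Let $\Lambda\to\infty$ while the approximation error tends to zero. The spectral density $\Phi=2\theta\operatorname{Re}\hat k>0$ of $F$ is then bounded and tends pointwise to $2\gamma\theta$.

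Define a Wiener process $\beta$ by the spectral relation $F=\sqrt\Phi\,\dot\beta$. The stationary solution of $d\chi=(F-\chi)\,dt-\sqrt{2\gamma\theta}\,d\beta$ tends to zero in $L^2$, by dominated convergence of its spectrum.

Let $X$ solve the thermostatted equation with this $\beta$. Put $Y=X+\chi e_1$, and drive the oscillators by $Y_1$. The residual in the oscillator system is

$$b(Y)-b(X)+(k*Y_1-\gamma X_1-\chi)e_1,$$

which tends to zero in $L^2$. These systems are uniformly strongly monotone, so Lemma 1 applies. ∎

### C. Reduction to primal-dual form

*Lemma 4:* Consider a structured flow with state $x$ and stationary law $\pi$. Let $Q\ge0$ be a quadratic form such that $U-Q$ is strongly convex. There are flows in primal-dual form, with states $(x,y)$ and potentials $\hat U$, such that:

- $x$ is among the primal variables and does not enter the skew part;
- $\hat U-Q(x)$ is strongly convex;
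- the law of $x$ tends to $\pi$, and $\mathbb E|y|^2\to0$.

*Proof:* We generate $\Omega x$ from a modulated spring. Let $c=(c_0,c_1,c_2)$ be the stationary solution of $dc=-Ac\,dt+\sigma e_0\,d\beta$. Here $A$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it.

The components $c_1,c_2$ are differentiable, and $\dot c_2=c_1-2c_2$. Stationarity gives $\mathbb Ec_i\dot c_i=0$ for $i=1,2$, and

$$\mathbb Ec_1\dot c_2=-\mathbb E\dot c_1c_2=\mathbb E\dot c_2^2>0.$$

Choose $\sigma$ to make this number $1/2$. Then $G=c_1I+c_2\Omega$ satisfies $\mathbb EG^T\dot G=\Omega$.

For frozen $x$, let $e$ be the stationary solution of $de=(M(Gx-e)-\delta e)\,dt+dw$. Its conditional mean $\bar e$ given $c$ satisfies $M(Gx-\bar e)=\dot{\bar e}+\delta\bar e$. As $M\to\infty$, $(\bar e,\dot{\bar e})\to(Gx,\dot Gx)$ in mean square. Fix $\delta$ small and $M$ large so that

$$\mathbb E[MG^T(Gx-e)] \tag{7}$$

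is as close to $\Omega x$ in $L^2(\pi)$ as desired.

Let $[x]_R=x\,\vartheta(x/R)$, where $0\le\vartheta\le1$ is a smooth bump equal to one on the unit ball. Let $\rho$ be the convex function whose gradient at $y$ is the projection of $My$ onto the ball of radius $R$. With $A_0=A-\frac12e_0e_0^T\succ0$, set

$$\Gamma=\big([\hat c_1/R^3]_R\,I+[\hat c_2/R^3]_R\,\Omega\big)[x]_{R^3},$$

$$\hat U=U(x)+\tfrac12\hat c^TA_0\hat c+\tfrac\delta2|e|^2+\rho(e-\Gamma).$$

Second derivatives of $\Gamma$ in $(\hat c,x)$ are $O(R^{-2})$. Hence the last term of $\hat U$ has Hessian $\succeq-O(1/R)I$. For large $R$, the function $\hat U-Q$ is strongly convex, with a modulus in $x$ that is independent of all these choices.

Give $(\hat c,e)$ the drift $\nabla\hat U$ and unit noise, and put a thermostat on $\hat c_0$ with $\gamma=1/2$ and $\theta=R^6\sigma^2$. Freeze $x\sim\pi$. Compare this system with $(R^3c+c',e)$, where $dc'=-Ac'dt+dw'$ and $e$ is the process defined above. The residual in the $\hat c$ equation is $O(|x|/R^2)$. The residual in the $e$ equation tends to zero in every $L^p$, by dominated convergence. By Lemma 1, the mean of $\nabla_x\rho(e-\Gamma)$ tends to (7) in $L^2(\pi)$ as $R\to\infty$.

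Fix $R$ and replace the thermostat using Lemma 3. Since $\nabla_x\rho(e-\Gamma)$ is bounded and continuous, its mean changes arbitrarily little in $L^2(\pi)$. The averaged drift of $x$ is now close to $\nabla U+\Omega x$ in $L^2(\pi)$, and it is uniformly strongly monotone. Lemma 1 shows that its stationary law is close to $\pi$.

Finally, make all auxiliary variables fast. Taking the $p_j$ as dual variables gives (6). The matrix $C$ has full row rank because $\omega_j\ne0$. ∎

### D. Hiding hot coordinates

The following proposition is proved in the Appendix. We call the flow that it provides a *cell*.

*Proposition 1:* For every $\theta>0$ and all sufficiently small $\varepsilon>0$, there is a structured flow with state $(v,z)$ and even potential $U_c=\frac\varepsilon2|v|^2+U_1(z)$ such that $U_1$ is $1/(2\theta)$-strongly convex and

$$\operatorname{Cov}v\preceq\varepsilon I,\qquad\operatorname{Cov}z\preceq2\theta I .$$

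Moreover, there are an even $d\in C_c^\infty$ and a quadratic form $q$, both functions of $v$, with

$$\mathbb E|\nabla d|^2=1,\qquad\mathbb E|\nabla^2d|^2\le\tfrac1\theta+\varepsilon,\qquad\mathbb E|\nabla(d-q)|^2\le\varepsilon^2. \tag{8}$$

Subtract a constant from $d$ so that $\mathbb Ed=0$, and put $\lambda=\varepsilon+\frac12\mathbb E|\nabla^2d|^2$.

*Lemma 5:* Consider a structured flow with state $(v,z)$, $z\in\mathbb R^r$, and stationary law $\pi$. Suppose that $z$ does not enter its skew part and that $U-|z|^2/(4\tau)$ is strongly convex. Take a cell with $\lambda<1/(2\tau)$.

For large $N$, there are structured flows whose state consists of $v$ and cell variables $\psi_{ij}=(v_{ij},z_{ij})$, $i\le r$, $j\le N$, with the following properties. Put $D_i=N^{-1/2}\sum_jd(v_{ij})$.

- (i) For some fixed $m>0$, the potential minus $\frac m2|v|^2+\sum U_c(\psi_{ij})$ has Hessian $\succeq-o(1)I$.
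- (ii) The law of $(v,D)$ tends to $\pi$, and $|\nabla D_i|\to1$ in probability.
- (iii) The vectors $v$ and $\psi_{ij}$ are mutually uncorrelated. The law of each $\psi_{ij}$ tends to that of the cell, uniformly in $i,j$.

*Proof:* Let $\mathcal G$ be the generator of the cell, and put $h=\mathcal Gd+d/(2\tau)$. The cell's $v$-drift is linear. Thus $h$ is even, centered, and smooth, and it and its derivatives grow at most linearly. Bochner's identity gives

$$0=\mathbb E\,\mathcal G|\nabla d|^2=2\,\mathbb E\langle\nabla d,\nabla\mathcal Gd\rangle+\mathbb E|\nabla^2d|^2+2\varepsilon .$$

Consequently, $a:=\mathbb E\langle\nabla d,\nabla h\rangle=1/(2\tau)-\lambda>0$.

Multiply $h$ by an even smooth cutoff at radius $N^{1/8}$ to obtain $h_N$, and set $H_i=N^{-1/2}\sum_jh_N(\psi_{ij})$. For small $m$, the function

$$W(v,z,y)=U(v,z)-\tfrac{|z|^2}{4\tau}-\tfrac m2|v|^2+\tfrac{|y|^2}{2a}$$

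is convex. Let $W_N$ be its infimal convolution with $N^{1/8}|\cdot|$. Its gradient is Lipschitz, is bounded by $N^{1/8}$, and equals $\nabla W$ wherever $|\nabla W|\le N^{1/8}$. Keep the skew parts of $v$ and of each cell, and use the potential

$$\tfrac m2|v|^2+\sum_{i,j}U_c(\psi_{ij})+W_N(v,D,H).$$

The Hessians of $D_i$ and $H_i$ have operator norm $O(N^{-3/8})$. The last term therefore has Hessian $\succeq-O(N^{-1/4})I$, which proves (i).

Compare this flow with the one in which $W_N$ is omitted, so that the cells are independent. In the latter, $v,D,H,|\nabla D|,|\nabla H|$ have moments bounded uniformly in $N$. By Lemma 1, the Euclidean distance between the two complete states is bounded in every $L^p$, uniformly in $N$. This has three consequences for the coupled flow:

- $v,D,H$ have uniformly bounded moments;
- both cutoffs are inactive outside an event of probability $O(N^{-p})$, for every $p$;
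- $|\nabla D_i|^2\to1$ and $\langle\nabla D_i,\nabla H_i\rangle\to a$ in every $L^p$, by the law of large numbers.

When the cutoffs are inactive, Itô's formula gives

$$dD_i=\Big(H_i-\frac{D_i}{2\tau}-\partial_{z_i}W\,|\nabla D_i|^2-\frac{H_i}a\langle\nabla D_i,\nabla H_i\rangle\Big)dt+|\nabla D_i|\,d\beta_i .$$

The $\beta_i$ are independent Wiener processes, also independent of the noise in $v$. The two terms containing $H_i$ cancel in the limit, and the remaining drift is $-\partial_{z_i}U(v,D)$. Thus $(v,D)$ solves the original equations with vanishing drift and diffusion errors. Lemma 1 proves (ii).

Changing the sign of any one $\psi_{ij}$ preserves the flow and hence its stationary law. This proves that the vectors are uncorrelated. By exchangeability in $j$, the mean-square displacement of each cell in the comparison above is $O(1/N)$. This proves (iii). ∎

### E. Proof of Theorem 1

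Let $K_0\ge7K$ be an integer. Say that $\mathcal A(\tau)$ holds if some structured flow with state $(v,z)$ satisfies:

1. $U-|z|^2/(4\tau)$ is strongly convex;
2. $\operatorname{Cov}v\prec3I$ and $\operatorname{Cov}z\prec2\tau I$;
3. some bounded 1-Lipschitz function $\varphi$ has variance greater than $K_0$.

A single Ornstein–Uhlenbeck coordinate $z$ of variance $K_0+1$, with no $v$, proves $\mathcal A(K_0+2)$. We show that $\mathcal A(\tau)$ implies $\mathcal A(\tau-\frac12)$ for $\tau>2$.

*Hiding.* Apply Lemma 4, unless the skew part is already zero, and include the auxiliary variables in $v$. Next apply Lemma 5, using a cell with $\theta=\tau+\frac18$ and a small $\varepsilon\le\frac14$. Put $\theta'=\tau+\frac14$. For large $N$, the new potential minus $\sum|z_{ij}|^2/(4\theta')$ is strongly convex, and $\operatorname{Cov}z_{ij}\prec2\theta'I$.

To retain property 3, use $\varphi(v,D)\prod_i\vartheta(|\nabla D_i|^2)$. Here $\vartheta$ is a smooth cutoff that equals one on $[0,1+\delta/2]$ and vanishes beyond $1+\delta$. The gradients $\nabla D_i$ are orthogonal, and $\big|\nabla|\nabla D_i|^2\big|=O(N^{-1/2})$. The new function is therefore $(\sqrt{1+\delta}+o(1))$-Lipschitz, and its variance tends to that of $\varphi$. Take $\delta$ small and normalize.

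*Cooling.* For each $z_{ij}$, adjoin an independent Ornstein–Uhlenbeck vector $\zeta_{ij}$ with covariance $I/8$. With $\sin^2\phi=1/\theta'$, make the orthogonal change of coordinates

$$z'_{ij}=z_{ij}\cos\phi-\zeta_{ij}\sin\phi,\qquad v'_{ij}=z_{ij}\sin\phi+\zeta_{ij}\cos\phi .$$

The new $z$ consists of the $z'_{ij}$. The new $v$ consists of the old $v$, the $v_{ij}$, and the $v'_{ij}$. By Cauchy–Schwarz,

$$|z'_{ij}|^2\le\big(\theta'-1+\tfrac14\big)\big(|z_{ij}|^2/\theta'+4|\zeta_{ij}|^2\big).$$

The potential of $\zeta_{ij}$ is $2|\zeta_{ij}|^2$, so property 1 holds with $\tau-\frac12$. Also,

$$\operatorname{Cov}v'_{ij}\prec\tfrac{17}8I,\qquad\operatorname{Cov}z'_{ij}\prec\big(2\theta'-2+\tfrac18\big)I\prec(2\tau-1)I .$$

The norm of a covariance matrix is at most the sum of the norms of its diagonal blocks. Hence each pair $(v_{ij},v'_{ij})$ has covariance below $3I$. By Lemma 5(iii), these pairs and the old $v$ are mutually uncorrelated. This proves property 2 and completes the induction step.

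*A quadratic output.* In the first round, $r=1$ and there is no old $v$. Put $\hat q=N^{-1/2}\sum_jq(v_{1j})$. The flow is $\varepsilon/2$-monotone for large $N$, so (3) and (8) give

$$\limsup_{N\to\infty}\operatorname{Var}(\hat q-D_1)\le\varepsilon,\qquad\limsup_{N\to\infty}\mathbb E|\nabla\hat q|^2\le(1+\varepsilon)^2 .$$

Since $\operatorname{Var}D_1\to K_0+1$, a small $\varepsilon$ ensures that $\operatorname{Var}\hat q>K_0\mathbb E|\nabla\hat q|^2$. In later rounds, $\hat q$ depends only on $v$. Under convergence of laws, its variance is lower semicontinuous and $\mathbb E|\nabla\hat q|^2$ is continuous. We can therefore retain the strict inequality.

*Identification with (1).* We reach $\mathcal A(2)$, whose full covariance is below $7I$. A final application of Lemma 4 gives a flow (6) with $\|\Sigma\|<7$. Both outputs depend only on its primal variables, so it satisfies (a) and (b).

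Rescaling the state to $a\psi(t/a^2)$ preserves both ratios and replaces $(F,C,\alpha)$ by $(F(\cdot/a),C/a^2,\alpha/a^2)$. For large $a$, the rescaled data satisfy $\alpha<\mu$, and the function $f$ below is strongly convex:

$$f(x)=F(x)-\frac{|Cx|^2}{2(\mu-\alpha)},\qquad g(z)=\frac12\Big(\frac1\alpha-\frac1\mu\Big)|z|^2,\qquad T=\frac{\mu\,C}{\mu-\alpha}.$$

Here $\mathrm M_{\mu g}(\xi)=(\mu-\alpha)|\xi|^2/(2\mu^2)$. It follows that $\mathcal L_\mu=F(x)+\nu^TCx-\frac\alpha2|\nu|^2$, so (6) is exactly (1) with $s=1$.

For general $s$, multiply the state by $\sqrt s$ and replace $f$ by $sf(\cdot/\sqrt s)$. Finally, (c) follows from (a) and (4). ∎

## V. Concluding remarks

Gradient flow on $f(x)+g(Tx)$ obeys the dimension-free bound (5). The primal-dual flow for the same class of problems does not. Bounds such as (3), which use a monotonicity modulus, remain valid, as do the mean-square bounds of [1]. A dimension-free guarantee for nonlinear outputs or relaxation time needs more information than $\|\Sigma\|$.

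Our construction uses successive limits and gives no rate in the dimension. It also does not settle the cases of equality constraints or separable distributed objectives.

## Appendix

### A. A time-invariant folding map

The next lemma turns white noise into a signal of very small amplitude while nearly preserving infinitesimal distances in a given frequency band.

*Lemma 6:* For every small $\eta>0$, there are $R>0$ and an odd, time-invariant, continuous map $\mathcal N:H^{-1}_{\rm loc}(\mathbb R)\to L^2_{\rm loc}(\mathbb R)$ with uniformly bounded outputs and the following properties.

- (a) If $u$ is $C^1$, then so is $\mathcal Nu$, and $|(\mathcal Nu)'(t)|\le C(1+\|\dot u\|_{L^2(t-R,t+R)})$.
- (b) For every interval $I$ and all $u,\tilde u\in L^2_{\rm loc}$,
$$\int_I|\mathcal Nu-\mathcal N\tilde u|^2\le(1+\eta)\int_{I+[-R,R]}|u-\tilde u|^2 .$$
- (c) Let $\xi$ be white noise. There are finite-rank orthogonal projections $\Pi,\Pi'$ onto compactly supported functions such that $v=(\Pi\mathcal N\xi,\eta\Pi'\xi)$ has covariance at most $2\eta^2I$. There are also an even $d\in C_c^\infty$ and a quadratic form $q$ with
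$$\mathbb E|\nabla^2d(v)|^2<(1+\eta)\,\mathbb E|\nabla d(v)|^2,\qquad\mathbb E|\nabla(d-q)(v)|^2<\eta\,\mathbb E|\nabla d(v)|^2 .$$

*Proof:* Put $\delta=\eta^6$. Parameters are chosen in the order in which they are introduced.

*Step 1: Bases.* Choose odd integers $r,L\ge3$ with $1/L+(\log r)/r<\delta$. Let $\Pi$ project onto the real trigonometric polynomials on $[0,L]$ with frequencies $l/L$, $|l|\le(rL-1)/2$. Its rank is $rL$.

For an integer $|k|<r/2$, restrict $e^{2\pi ikt}$ to a unit interval in $[0,L]$. Summing squared Fourier coefficients shows that its squared distance from the complexified range of $\Pi$ is at most $C/(r/2-|k|)$. Sum over $k$, and approximate the real trigonometric basis by smooth functions. This gives orthonormal $e_1,\dots,e_r\in C_c^\infty(0,1)$ with

$$\sum_i|(I-\Pi)e_i(\cdot-t)|^2\le C\log r,\qquad0\le t\le L-1. \tag{9}$$

Put $p=\delta/(L+2)$, and choose an integer $J$ with $(1-p)^{\lfloor(J-L-1)/2\rfloor}<\delta$.

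Let $g_u(t)\in[0,1]$ be a smooth compactly supported cutoff function of $\|u(t+\cdot)\|^2_{H^{-1}(-J-3,J+3)}$. Choose its threshold so that $g_\xi=1$ on $[0,L]$ with probability at least $1-\delta$. Set $R=J+4$.

Choose a smooth, odd, periodic function $w$ with $|w'|\le1$ and $w'(0)=1$. Require $|w'|=1$ outside a fraction $p/r$ of each period.

*Step 2: Markers.* Fix $\alpha\in C_c^\infty(-\frac12,\frac12)$ of unit $L^2$ norm. For large $\omega$, put

$$a(t)=\langle u(t+\cdot),\sqrt\omega\,\alpha(\omega\,\cdot)\rangle .$$

A *marker* is a zero of $a$ with $|a'|\ge\Lambda$.

For $u=\xi$, the pair $(a(t),a'(t))$ is a nondegenerate Gaussian vector. Thus the smooth curve $(a,a')$ almost surely misses any given point. The probability of a marker in $[0,1]$ is therefore continuous in $\Lambda$, and it tends to zero as $\Lambda\to\infty$. At $\Lambda=\omega$, it tends to one as $\omega\to\infty$, by scaling and finite-range dependence. We may thus choose $\Lambda\ge\omega$ to make this probability equal to $p$.

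With probability at least $1-2\delta$, there is no marker in $[-1,L+1]$ and at least one in $[L-J,-1]$. This uses the independence of unit intervals separated by unit gaps.

For $0\le j\le J$, let $\mathcal O_j\subset H^2(0,j+1)$ consist of the functions $\phi$ for which $|\phi'(0)|>\Lambda$ and no $t\in(0,j+1]$ has both $\phi(t)=\phi(0)$ and $|\phi'(t)|\ge\Lambda$. This set is open and symmetric.

Take even smooth functions $0\le\chi_j\le1$, supported in $\mathcal O_j$, with bounded derivatives of every order. Using finitely many radial bumps, we can make them equal to one on any prescribed compact subset of $\mathcal O_j$.

To each zero $t$ of $a$, attach the *blocks* $[t+j,t+j+1]$, with weights $\chi_{tj}=\chi_j(a(t+\cdot))$. Blocks of positive weight have disjoint interiors, because no later marker can occur before such a block ends. Choose the $\chi_j$ so that, with probability at least $1-3\delta$, blocks of weight one cover $[0,L]$.

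*Step 3: The map.* Put $e_{tji}=e_i(\cdot-t-j)$ and $z_{tji}=\langle u,e_{tji}\rangle$. For small $\ell>0$, let $w_\ell(z)=\ell w(z/\ell)$ and $W_\ell(z)=\int_0^zw_\ell$. These functions are $O(\ell)$ and $O(\ell^2)$, respectively. Define

$$\mathcal Nu=g_u\sum_{t,j,i}\chi_{tj}\,w_\ell(z_{tji})\,e_{tji},\qquad H(u)=\sum_{t,j,i}\chi_{tj}\,\varrho(t+j)\,W_\ell(z_{tji}).$$

Here $0\le\varrho\le1$ is smooth, is supported in $[0,L-1]$, and equals one on $[1,L-2]$.

The map $\mathcal N$ is odd, time-invariant, and of amplitude $O(\ell)$, and it satisfies (a). The function $H$ is even. By the implicit function theorem, $\Pi\mathcal N$ and $H$ are smooth on $\mathcal H=H^{-1}(-R,L+R)$, with polynomially bounded derivatives.

We differentiate in $L^2$ directions. Each contributing zero satisfies $|\nabla t|\le1/\Lambda$. Hence

$$\nabla z_{tji}=e_{tji}+O(\|u\|_{H^{-1}}/\omega), \tag{10}$$

where the norm is local and the constant does not depend on $\omega$.

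The cutoff $g_u$ bounds that norm wherever $\mathcal Nu$ or its derivative is nonzero. Derivatives that fall on $g_u$, $\chi_{tj}$, or $e_{tji}$ carry a factor $\ell$. On each block, the derivative of $\mathcal N$ in direction $\tilde u$ thus has norm at most

$$\|\tilde u\|_{L^2(\text{block})}+(C/\omega+C'\ell)\,\|\tilde u\|_{L^2(\text{block}+[-J-3,J+3])}.$$

The constant $C$ is independent of $\omega$ and $\ell$, and $C'$ is independent of $\ell$. Sum over the disjoint blocks and integrate along a segment. This proves (b) for large $\omega$ and then small $\ell$.

*Step 4: Derivatives at white noise.* Put $\sigma_{tji}=w'(z_{tji}/\ell)$. For fixed $z$, the set of values of $1/\ell$ with $|w'(z/\ell)|\ne1$ has density at most $p/r$. At most $L+2$ blocks of positive weight meet $[0,L]$. By Fubini's theorem, there are arbitrarily small $\ell$ for which all their $\sigma_{tji}$ equal $\pm1$ with probability at least $1-2\delta$.

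Write $O=\nabla(\Pi\mathcal N)$ and $B=\Pi(\nabla^2H)\Pi$. The embedding $L^2\to\mathcal H$ is Hilbert–Schmidt, and $\xi$ has all moments in $\mathcal H$. By (10), at $u=\xi$,

$$O\approx\Pi g_u\sum\chi_{tj}\sigma_{tji}\,e_{tji}\otimes e_{tji},\qquad\nabla^2H\approx\sum\chi_{tj}\varrho(t+j)\sigma_{tji}\,e_{tji}\otimes e_{tji}.$$

The errors are arbitrarily small in mean-square Hilbert–Schmidt norm, for large $\omega$ and then small $\ell$. Both leading terms have operator norm at most one and rank at most $rL$.

All the favorable events above hold with probability $1-O(\delta)$. On their intersection, let $S_0=\sum\sigma_{tji}\,e_{tji}\otimes e_{tji}$, summed over the blocks of weight one that start in $[1,L-2]$. Then $S_0^2$ is a projection and $S_0^3=S_0$. By (9),

$$|S_0^2-\Pi|^2\le C(r+L\log r)\le C\delta rL.$$

The leading terms of $O$, $B$, and $\nabla^2H$ are likewise within $C\sqrt{\delta rL}$ of $S_0$. Since $\|O\|\le2$ by (b), we conclude that

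$$\mathbb E|B|^2\le(1+\delta)rL,\qquad\mathbb E|\Pi-BO|^2+\mathbb E|O^TBO-\nabla^2H|^2\le C\delta rL, \tag{11}$$

with a universal constant $C$.

*Step 5: The function $d$.* For $x\in\operatorname{range}\Pi$ and $u=y/\eta$, put $q(x,y)=\langle x,u\rangle$ and

$$d(x,y)=q(x,y)-H(u)+\tfrac12\big\langle B(u)(x-\Pi\mathcal Nu),\,x-\Pi\mathcal Nu\big\rangle .$$

This function is even. At $x=\Pi\mathcal Nu$, differentiation gives $\nabla_xd=\Pi u$, $\nabla(d-q)=(0,-\nabla H/\eta)$, and

$$\nabla^2_{xx}d=B,\qquad\eta\nabla^2_{xy}d=\Pi-BO,\qquad\eta^2\nabla^2_{yy}d=O^TBO-\nabla^2H .$$

At $u=\xi$, we therefore have $\mathbb E|\nabla d|^2\ge rL$ and $\mathbb E|\nabla(d-q)|^2=O(\ell^2)$. By (11),

$$\mathbb E|\nabla^2d|^2\le(1+C\delta/\eta^4)\,rL.$$

These bounds give the inequalities in (c).

Now take finite-rank projections $\Pi'\succeq\Pi$ increasing to the identity of $L^2(-R,L+R)$, and restrict $y$ to their ranges. We have $\Pi'\xi\to\xi$ in $\mathcal H$, with convergence of all moments. The strict inequalities persist for large rank, and they persist after multiplying $d$ by a distant even cutoff. The covariance bound holds because $|\Pi\mathcal N\xi|=O(\ell)$. ∎

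### B. Proof of Proposition 1

By scaling, it suffices to treat $\theta=1$. Apply Lemma 6 with $\eta$ much smaller than $\varepsilon^2$. We realize its random vector $v$, to arbitrary accuracy, as part of a structured flow.

*Step 1: A monotone delay line.* For large $\kappa$, consider the stationary processes

$$dz_1=-\kappa z_1\,dt+\sqrt\kappa\,d\beta,\qquad u_1=\sqrt\kappa\,z_1,\qquad\dot u=\kappa(u_1-u).$$

As $\kappa\to\infty$, $u$ tends to white noise in mean square, both in $H^{-1}_{\rm loc}$ and when tested against $L^2$ functions.

Define two weights on a lag interval $[0,L_2]$:

- $A_1$ decreases linearly from $1-\eta$ to $\eta^2$ on $[0,L_1+2R]$ and is constant afterwards.
- $A_2$ is zero on $[0,R]$, increases linearly to $1-4\eta$ on $[R,R+L_1]$, and is constant afterwards.

Take $L_1$ so large that $(1+\eta)(1-4\eta)/L_1<(1-\eta-\eta^2)/(L_1+2R)$. Take $L_2$ so that a translate of the supports in Lemma 6(c) fits where both weights are constant. For small $m_1>0$, consider the Hilbert-space-valued process

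$$X(t)=\Big(z_1,\ u/\sqrt\kappa,\ \sqrt{A_1(\sigma)e^{-m_1\sigma}}\;u(t-\sigma),\ \sqrt{A_2(\sigma)e^{-m_1\sigma}}\;(\mathcal Nu)(t-\sigma)\Big).$$

The last two components are functions of the lag $\sigma\in[0,L_2]$.

Write the equation of $X$ as $dX=-V\,dt$ plus a thermostat on $z_1$, with $\gamma=\kappa/2$ and temperature one. Lemma 6(a) gives $\mathbb E|V|^2<\infty$.

Take any two input paths, and denote their differences by $\Delta$. Let $E$ be the squared distance between the last two components of $X$. Integration by parts in $\sigma$ and Lemma 6(b) give, for small $m_1$,

$$\dot E\le(1-\eta)|\Delta u(t)|^2-m_1E .$$

Indeed, the loss from $A_1'<0$ dominates the gain from $A_2'>0$, and the boundary terms at $L_2$ are nonpositive. Consequently,

$$2\langle\Delta V,\Delta X\rangle\ge|\Delta u_1-\Delta u|^2+\eta|\Delta u|^2+m_1E\ge2m|\Delta X|^2$$

for some $m>0$. With $P=(V-mX)/2$, the possible pairs $(X,P)$ form a symmetric monotone set.

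Undoing the weights and projecting recovers a time translate of $(\Pi\mathcal Nu,\eta\Pi'u)$ as $\Theta X$. Here $\Theta$ is linear and $\Theta\Theta^T=I+O(\eta)$. Thus $v=(\Theta\Theta^T)^{-1/2}\Theta X$ consists of orthonormal coordinates of $X$. For large $\kappa$, it satisfies the estimates of Lemma 6(c), with $d$ and $q$ composed with $(\Theta\Theta^T)^{1/2}$ and with larger universal constants.

*Step 2: A gradient-plus-skew realization.* The Fitzpatrick function [16] of the monotone set is

$$\Phi(e,p)=\sup_{(X,P)}\big(\langle e,P\rangle+\langle X,p\rangle-\langle X,P\rangle\big).$$

It is even, convex, and lower semicontinuous. At each pair $(X,P)$, monotonicity shows that the pair itself attains the supremum. Hence $(P,X)\in\partial\Phi(X,P)$.

Let $\Phi_\delta$ be its Moreau envelope. For $\zeta=(x,y,e,p)$, define

$$\mathcal B(\zeta)=\big(y,\ \ e-x+\delta y,\ \ p-y+\nabla_e\Phi_\delta+\delta e,\ \ -e+\nabla_p\Phi_\delta+\delta p\big).$$

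This is a constant skew map plus the gradient of an even convex function that does not depend on $x$.

Put $Z=(X,2P,X,P)$. We use the Yosida inequality

$$\langle\nabla\Phi_\delta(a)-a_0^*,a-a_0\rangle\ge-\tfrac\delta4|a_0^*|^2,\qquad a_0^*\in\partial\Phi(a_0).$$

It gives, for every $\zeta$,

$$\langle\mathcal B(\zeta)-(2P,0,0,0),\,\zeta-Z\rangle\ge-\delta|Z|^2. \tag{12}$$

Restrict all four variables to a finite-dimensional subspace containing the $z_1$ and $v$ directions. Denote the projection onto it by $\Pi_n$. For each $x$, set the last three components of $\Pi_n\mathcal B$ to zero. Their unique solution $(y,e,p)$ satisfies $|\zeta|\le C_\delta|x|$, uniformly in $n$.

Let $x$ be the stationary solution with drift $mx+y(x)$ and the same thermostat as $X$. Then $\mathbb E|x|^2\le\kappa/(2m)$. Stationarity of $|x-\Pi_nX|^2$ and (12) give

$$m\,\mathbb E|x-\Pi_nX|^2\le\delta\,\mathbb E|Z|^2+C_\delta\big(\|x\|_2+\|P\|_2\big)\,\|Z-\Pi_nZ\|_2 .$$

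Choose $\delta$ small and then the subspace large. Replace the three algebraic equations by fast noiseless dynamics, using Lemma 2.

We obtain a finite-dimensional gradient-plus-skew flow, driven only by the thermostat, in which $v$ has nearly the desired law. Its potential is even and strongly convex, and depends on $x$ only through $\frac m2|x|^2$.

*Step 3: Unit noise.* Add isotropic noise of intensity $1/M$. By Lemma 1, this changes the stationary law arbitrarily little for large $M$. Speed up time by the factor $M$. The added noise now has unit intensity, the thermostat still has temperature one, and the potential is at least $\frac12$-strongly convex.

Replace the thermostat using Lemma 3. The result is a structured flow with an even, $\frac12$-strongly convex potential. By (3), its full covariance is at most $I$. Let $z$ collect all coordinates other than $v$.

It remains to reduce the direct damping $Mm$ of $v$ to $\varepsilon$. Put $c=\sqrt{Mm-\varepsilon}$. Replace the term $Mm\,v$ of the drift by $\varepsilon v+cy'$, where a new variable $y'$ has drift $y'-cv$ and unit noise. The averaged drift is unchanged. Make $y'$ fast and include it in $z$.

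By Lemma 2, $\operatorname{Cov}z\preceq2I$, and the law of $v$ changes arbitrarily little. The potential now has the required form. Since $d\in C_c^\infty$ and $q$ is quadratic, the estimates of Lemma 6(c) survive all these approximations. Normalizing $d$ and $q$ by the same factor gives (8). ∎
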